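# Short Proofs of Risk Identification with Selectively Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit classification when labels are revealed selectively by several decision-makers whose assignment is an instrumental variable (IV). The central result of Chen, Li and Mao (2025) bounds each class probability tightly and expresses the worst-case excess risk as a cost-sensitive risk. We give a short, elementary proof for any number of classes and decision-makers and for arbitrary prior bounds. Validity and tightness both follow from one pair of moments, which a two-point confounder matches exactly. The worst-case risk follows from moving probability mass between two classes. Their point identification and calibration theorems also receive proofs of a few lines.

## 1. Introduction

A label is *selective* when an earlier decision controls whether it is ever recorded. A bank learns about repayment only from the applicants it accepts, and a court learns about reappearance only from the defendants it releases. If those decisions used information absent from the records, no adjustment for recorded features is guaranteed to remove the bias.

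Chen, Li and Mao (2025), henceforth CLM, approach this problem by treating the identity of the decision-maker as an instrument. They show that a covariance ratio recovers the class probabilities under a restrictive homogeneity condition. Their main result, on which their robust learning method rests, drops that condition. It has two parts: tight bounds on each class probability (their Theorem 5.2, with tightness made precise in their Theorem B.1), and a closed form for the worst-case excess risk (their Theorem 5.3).

**Main Contributions** We simplify the proofs of both parts.

For the bounds, CLM derive validity and the ordering of the endpoints separately. They then fill in a probability table and treat the unobserved confounder by an indirect argument. We obtain validity and ordering from one display, and we prove tightness by writing down a confounder with two values.

For the worst-case risk, the difficulty is that one class probability must reach its upper bound while another reaches its lower bound. CLM propose such a point and verify its feasibility through nested cases. We start from a maximizer, which is feasible by definition, and show that it must meet both bounds. No feasibility check remains.

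Section 3 fixes the model. Sections 4 and 5 state the results on exact and partial identification, and Section 6 treats calibration. The proofs are in Appendices A–C and invoke no result from the literature. The whole proof of the main result occupies Appendices B.1 and B.2. We do not revisit the finite-sample analysis or the experiments of CLM.

**Notations** We write $[K]=\{1,\dots,K\}$, $\wedge$ for minimum, $\vee$ for maximum, and $r^+=r\vee 0$. Indicators are denoted by $\mathbb I\{\cdot\}$, and $\operatorname{sgn}0=1$. Functions are measurable, and statements conditional on $X=x$ hold for almost every $x$.

## 2. Related Work

**Bounds under Selective Labels** Lakkaraju et al. (2017) used variation across decision-makers to evaluate predictors. With the trivial prior bounds $0$ and $1$, the intervals below are those of Manski (1990); see also Kitagawa (2008). Their tightness is classically proved by completing the unobserved cells of a table, and CLM adapt a version of this argument from Kédagni and Mourifié (2020). General prior bounds constrain the label *given the confounder*, so the confounder must also be constructed.

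The closest precedent for that step is Peña (2022), who has the same bounds without an instrument and approaches their endpoints using a binary confounder. We attain every value exactly, with one confounder serving all decision-makers. Our construction amounts to applying the classical completion to a latent coin. Placing a bounded variable on its two endpoints with a prescribed mean is an old device (Madansky, 1959). Recent sharp bounds by Liu et al. (2026) and Olivas-Martinez and Tchetgen Tchetgen (2026) concern different targets or restrictions.

**Worst-case Risk over Probability Intervals** Pu and Zhang (2021) reduce a binary worst-case IV problem to weighted classification. Writing maximal regret through pairwise differences is standard (e.g., Nakharutai et al., 2024). The "realizable" bounds of CLM are the reachable probability intervals of de Campos, Huete and Moral (1994). That theory gives a second route to the closed form: establish reachability, prove that the lower probability is 2-monotone, and evaluate a Choquet integral. We bypass these steps with the exchange argument familiar from the continuous knapsack problem (Dantzig, 1957).

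**Point Identification and Calibration** The homogeneity condition descends from Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021). Chen, Zhang and Cui (2025) use related covariance calculations for general instruments. Our proof condenses that of CLM by centering the instrument at the outset. For calibration, CLM perturb the scores as in Mao, Mohri and Zhong (2023), whereas we keep one term of a nonnegative sum.

## 3. Problem Formulation

A unit has recorded features $X$, unrecorded features $U$, and a label $Y^\star\in[K]$, where $K\ge2$. It is assigned to a decision-maker $Z\in[J]$, with $\mathbb P(Z=z\mid X)>0$ for each $z$. The decision $D\in\{0,1\}$ reveals the label when $D=1$. Thus the data consist of $X,Z,D$ and the indicators $Y_k:=D\,\mathbb I\{Y^\star=k\}$. Put
$$
\eta_k^\star(X):=\mathbb P(Y^\star=k\mid X),\qquad \pi_k:=\mathbb P(Y^\star=k\mid X,U).
$$

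### 3.1. Excess Risk and Cost-sensitive Risk

Given $X$, a classifier $t$ errs with probability $1-\eta^\star_{t(X)}(X)$. Its excess risk over the Bayes classifier $s^\star$ is therefore
$$
\mathcal R(t,s^\star)=\mathbb E\Big[\max_p\eta_p^\star(X)-\eta^\star_{t(X)}(X)\Big].\tag{1}
$$
A *cost-sensitive risk* with weights $w_1,\dots,w_K$ is
$$
\mathbb E\big[w_{t(X)}(X)\big]=\mathbb E\Big[\sum_k w_k(X)\,\mathbb I\{t(X)=k\}\Big].
$$
When $K=2$ we name the classes $\pm1$ and set $w:=w_{-1}-w_1$. The cheaper class is $\operatorname{sgn}w$ and the other costs $|w|$ more, so
$$
w_t=(w_1\wedge w_{-1})+|w|\,\mathbb I\{t\ne\operatorname{sgn}w\}.\tag{2}
$$

### 3.2. The IV Model

**Assumption 3.1.** (i) $Z\perp(U,Y^\star)\mid X$. (ii) $D\perp Y^\star\mid X,U,Z$.

Part (i) is the IV independence of CLM. Part (ii) follows from their causal graph and is the condition used in their proofs. Their displayed assumption omits $Z$ from the conditioning, but Example 1 in Appendix B.3 shows that the theorems need it. We do not require their overlap, relevance or exclusion conditions.

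Together, (i) and (ii) give $\mathbb P(Y^\star=k\mid X,U,Z,D)=\pi_k$. Hence, using (i) again for the second identity,
$$
\mathbb E[DY_k\mid X,U,Z,D]=D\pi_k,\qquad \mathbb E[\pi_k\mid X,Z]=\eta_k^\star(X).\tag{3}
$$

## 4. Exact Identification of the Excess Risk

The condition of *no unmeasured common effect modifiers* (NUCEM) for class $k$ is
$$
\operatorname{Cov}\big(\operatorname{Cov}(D,Z\mid X,U),\,\pi_k\mid X\big)=0.
$$

**Theorem 4.1** (Point Identification; CLM, Theorems 4.3 and 4.4). *Let Assumption 3.1 hold, and suppose the denominator below is nonzero. Then*
$$
\eta_k^\star(X)=\frac{\operatorname{Cov}(DY_k,Z\mid X)}{\operatorname{Cov}(D,Z\mid X)}
$$
*if and only if NUCEM holds for class $k$. If it holds for every class, then $\mathcal R(t,s^\star)$ is the cost-sensitive risk with the identified weights $w_k=\max_p\eta_p^\star-\eta_k^\star$. For $K=2$ this equals $\mathbb E[|w(X)|\,\mathbb I\{t(X)\ne\operatorname{sgn}w(X)\}]$ with $w=2\eta_1^\star-1$.*

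CLM print the binary weight as $\eta_1^\star-1/2$. The missing factor of two has no effect on the optimal classifier.

## 5. Partial Identification of the Excess Risk

We now replace NUCEM by prior bounds, which may be the uninformative pair $0$ and $1$.

**Assumption 5.1.** Known functions $a_k,b_k$ satisfy $0\le a_k(X)\le\pi_k\le b_k(X)\le1$ almost surely, for each $k$.

**Bounds on Class Probabilities** Define
$$
\begin{aligned}
l_k(x)&:=\max_{z}\ \mathbb E[DY_k+a_k(x)(1-D)\mid X=x,Z=z],\\
u_k(x)&:=\min_{z}\ \mathbb E[DY_k+b_k(x)(1-D)\mid X=x,Z=z].
\end{aligned}
$$

**Theorem 5.2** (Tight Bounds; CLM, Theorems 5.2 and B.1). *Let Assumptions 3.1 and 5.1 hold, and fix $k$.*

*(a) We have $a_k\le l_k\le\eta_k^\star\le u_k\le b_k$.*

*(b) For every function $g$ with $l_k\le g\le u_k$, there is a model $(X,Z,\tilde U,\tilde D,\tilde Y^\star)$, with class indicator $\tilde Y^\star\in\{0,1\}$, such that:*

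1. *Assumption 3.1 holds, and $a_k(X)\le\mathbb P(\tilde Y^\star=1\mid X,\tilde U)\le b_k(X)$;*
2. *$(X,Z,\tilde D,\tilde D\tilde Y^\star)$ has the same law as $(X,Z,D,Y_k)$;*
3. *$\mathbb P(\tilde Y^\star=1\mid X)=g(X)$.*

Part (b) is tightness in the sense of Theorem B.1 of CLM. It treats one class at a time and does not demand overlap of the new model. Appendix B.3 shows that neither qualification can be removed in general, and that our model does have overlap whenever $a_k<l_k$ and $u_k<b_k$.

**Worst-case Excess Risk** Let
$$
S(x):=\Big\{\boldsymbol\eta\in\mathbb R^K:\ \sum_k\eta_k=1,\ \ l_k(x)\le\eta_k\le u_k(x)\text{ for all }k\Big\}.
$$
This compact set contains $\boldsymbol\eta^\star(x)$ by Theorem 5.2(a), so the nonemptiness assumed by CLM is automatic. Maximizing the integrand of (1) over it defines the worst-case excess risk
$$
\overline{\mathcal R}(t):=\mathbb E\Big[\max_{\boldsymbol\eta\in S(X)}\big(\max_p\eta_p-\eta_{t(X)}\big)\Big].
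$$

**Theorem 5.3** (Closed Form; CLM, Theorem 5.3). *Let Assumptions 3.1 and 5.1 hold, and put*
$$
\tilde l_k:=l_k\vee\Big(1-\sum_{j\ne k}u_j\Big),\qquad \tilde u_k:=u_k\wedge\Big(1-\sum_{j\ne k}l_j\Big).
$$
*Then, for every classifier $t$,*
$$
\overline{\mathcal R}(t)=\mathbb E\Big[\sum_kw_k(X)\,\mathbb I\{t(X)=k\}\Big],\qquad w_k:=\max_{p\ne k}\,(\tilde u_p-\tilde l_k)^+.
$$
*For $K=2$, with $w:=(2\tilde u_1-1)^+-(1-2\tilde l_1)^+$ and $C:=\mathbb E[w_1(X)\wedge w_{-1}(X)]$,*
$$
\overline{\mathcal R}(t)=\mathbb E\big[|w(X)|\,\mathbb I\{t(X)\ne\operatorname{sgn}w(X)\}\big]+C.
$$

In the binary case CLM take $l_{-1}=1-u_1$ and $u_{-1}=1-l_1$. Then $\tilde l_1=l_1$ and $\tilde u_1=u_1$, and the weight above is exactly theirs.

## 6. Calibration of Cost-sensitive Learning

Both identification results lead to a cost-sensitive risk, which CLM minimize through a softmax surrogate. For a score function $\boldsymbol h$, let $t=\arg\max_kh_k$, with ties broken by a fixed rule, and let $q_k=e^{h_k}/\sum_pe^{h_p}$. Define
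$$
\mathcal R(\boldsymbol h,\boldsymbol w):=\mathbb E[w_{t(X)}(X)],\qquad 
\mathcal R_{\exp}(\boldsymbol h,\boldsymbol w):=\mathbb E\Big[\sum_kw_k(X)q_k(X)\Big].
$$

**Theorem 6.1** (Calibration; CLM, Theorem 6.1). *For integrable weights, with infima taken over all score functions,*
$$
\mathcal R(\boldsymbol h,\boldsymbol w)-\inf\mathcal R(\cdot,\boldsymbol w)\le K\big[\mathcal R_{\exp}(\boldsymbol h,\boldsymbol w)-\inf\mathcal R_{\exp}(\cdot,\boldsymbol w)\big].
$$

## 7. Conclusion

The partial identification result of CLM rests on two facts. A candidate class probability satisfies the IV bounds exactly when the labeling rates of a two-point model lie in $[0,1]$. A distribution that maximizes the gap between two classes pushes both to their realizable limits. Each fact has a direct proof of a few lines.

## Impact Statement

This note concerns proofs of existing results and introduces no new decision-making system.

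## A. Supplements for Exact Identification

*Proof of Theorem 4.1.* Condition on $X=x$ throughout, and let $\bar Z=Z-\mathbb EZ$. Since $Z\perp U$, we have $\mathbb E[\bar ZD\mid U]=\operatorname{Cov}(D,Z\mid U)$. By (3),
$$
\begin{aligned}
\operatorname{Cov}(DY_k,Z)-\eta_k^\star\operatorname{Cov}(D,Z)
&=\mathbb E\big[\bar ZD(\pi_k-\eta_k^\star)\big]\\
&=\mathbb E\big[\operatorname{Cov}(D,Z\mid U)(\pi_k-\eta_k^\star)\big].
\end{aligned}
$$
As $\mathbb E\pi_k=\eta_k^\star$, the last expression is the NUCEM covariance. This proves both directions. The risk formulas are (1) and (2), where now $w_1\wedge w_{-1}=0$ and $w_{-1}-w_1=2\eta_1^\star-1$. ∎

## B. Supplements for Partial Identification

### B.1. Validity and Tightness of the Bounds

*Proof of Theorem 5.2.* Condition on $X=x$, drop the index $k$ from $a,b,l,u,\pi,\eta^\star$, and write $\mathbb E_z$ for expectation given $Z=z$. Consider the observable moments
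$$
\alpha_z:=\mathbb E_z[D(Y_k-a)],\qquad \beta_z:=\mathbb E_z[D(b-Y_k)].
$$
By definition, $l=a+\max_z\alpha_z$ and $u=b-\max_z\beta_z$.

**Validity.** Since $0\le D\le1$ and $a\le\pi\le b$, the identities (3) give
$$
\alpha_z=\mathbb E_z[D(\pi-a)]\in[0,\eta^\star-a],\qquad 
\beta_z=\mathbb E_z[D(b-\pi)]\in[0,b-\eta^\star].\tag{4}
$$
Taking maxima over $z$ proves (a).

**Tightness.** If $a=b$, then $\pi=g=a$, and we take $\tilde U=a$, $\tilde D=D$ and $\tilde Y^\star=\mathbb I\{Y^\star=k\}$.

Otherwise, let $\tilde U\in\{a,b\}$ have mean $g$ and be independent of $Z$. Given $\tilde U$ and $Z=z$, draw $\tilde Y^\star$ and $\tilde D$ independently, with
$$
\tilde Y^\star\sim\operatorname{Bernoulli}(\tilde U),\qquad
\tilde D\sim\begin{cases}\operatorname{Bernoulli}\big(\alpha_z/(g-a)\big)&\text{if }\tilde U=b,\\[2pt] \operatorname{Bernoulli}\big(\beta_z/(b-g)\big)&\text{if }\tilde U=a,\end{cases}\tag{5}
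$$
where $0/0:=0$. The two ratios are nonnegative by (4), and they are at most one because $l\le g\le u$. All parameters are measurable in $x$. Properties 1 and 3 hold by construction.

For property 2, apply (4) to the new model, in which $\pi$ is $\tilde U$. The variable $\tilde U-a$ has mean $g-a$ and vanishes unless $\tilde U=b$. Hence
$$
\tilde\alpha_z=\mathbb E_z[\tilde D(\tilde U-a)]=\frac{\alpha_z}{g-a}\,(g-a)=\alpha_z.
$$
The same argument with $b-\tilde U$ gives $\tilde\beta_z=\beta_z$. These two moments determine the law of $(D,Y_k)$ given $Z=z$, because
$$
\mathbb E_zD=\frac{\alpha_z+\beta_z}{b-a},\qquad \mathbb E_z[DY_k]=\alpha_z+a\,\mathbb E_zD.
$$
So the two models have the same observed law. ∎

### B.2. Closed Form of the Worst-case Risk

*Proof of Theorem 5.3.* Fix $x$ and classes $p\ne k$. Let $\boldsymbol\eta$ maximize $\eta_p-\eta_k$ over the nonempty compact set $S=S(x)$. The constraints defining $S$ give $\eta_p\le\tilde u_p$ and $\eta_k\ge\tilde l_k$.

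Suppose $\eta_p<\tilde u_p$. Then $\eta_p<u_p$ and $\sum_{j\ne p}\eta_j>\sum_{j\ne p}l_j$, so $\eta_j>l_j$ for some $j\ne p$. Moving a little mass from $j$ to $p$ stays in $S$, raises $\eta_p$, and does not raise $\eta_k$. This contradicts maximality.

Likewise, if $\eta_k>\tilde l_k$, then $\eta_k>l_k$ and $\eta_j<u_j$ for some $j\ne k$. Moving a little mass from $k$ to $j$ again contradicts maximality.

Thus $\max_S(\eta_p-\eta_k)=\tilde u_p-\tilde l_k$. Interchanging two maxima gives
$$
\max_{\boldsymbol\eta\in S}\ \max_{p\in[K]}\,(\eta_p-\eta_k)=0\vee\max_{p\ne k}\,(\tilde u_p-\tilde l_k)=w_k,
$$
where the zero comes from $p=k$. Set $k=t(x)$ and integrate over $x$.

For $K=2$, the definitions give $\tilde u_{-1}=1-\tilde l_1$ and $\tilde l_{-1}=1-\tilde u_1$. Hence $w_1=(1-2\tilde l_1)^+$ and $w_{-1}=(2\tilde u_1-1)^+$, and (2) gives the binary formula. ∎

### B.3. Scope of the Statements

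The proofs above do not use this subsection. It explains why the hypotheses and the meaning of tightness must be read as we have read them. Throughout, $X$ is constant or held fixed.

**Example 1** (Conditioning on the Decision-maker). Let $U$ be constant, and let $Y^\star$ and $Z$ be independent and uniform on $\{1,2\}$. When $Y^\star=1$, set $D=\mathbb I\{Z=1\}$. When $Y^\star=2$, let $D$ be an independent fair coin.

Then $D\perp Y^\star\mid U$, and overlap, NUCEM and the IV conditions of CLM all hold. Assumption 5.1 holds with $a_k=b_k=1/2$. Yet $\eta_1^\star=1/2$, while $l_1=5/8$ and the covariance ratio equals $1$. So $Z$ cannot be deleted from Assumption 3.1(ii).

**Example 2** (One Class at a Time). Let $U=Y^\star$ have law $(1/2,1/3,1/6)$ on $[3]$, and let $Z$ be independent and uniform on $\{1,2\}$. Set $D=\mathbb I\{Y^\star\ne Z\}$, $a_k=0$ and $b_k=1$.

Then $l_k=\eta_k^\star$ for every $k$, so $S$ is a single point. However, $[l_3,u_3]=[1/6,1/2]$. Theorem 5.2(b) would therefore be false if the new model had to reproduce the observed labels of all classes at once.

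**Overlap** Overlap means $\mathbb P(D=1\mid U)>0$ almost surely. If $a<l$ and $u<b$, then some $\alpha_z$ and some $\beta_z$ are positive, so the model (5) has overlap for every $g\in[l,u]$.

If $l=a$, then (4) gives $\mathbb E[D(\pi-a)]=0$ in every model compatible with the data. Overlap then forces $\pi=a$, so the class probability must equal $a$. The case $u=b$ is symmetric. This can occur with $l<u$: take $a=0$, $b=1$, a class that never occurs, and labeling rates strictly between $0$ and $1$.

Consequently, if the true model has overlap and overlap is also required of the alternatives, the attainable set is all of $[l,u]$ except in these two boundary cases, where it is $\{\eta^\star\}$.

## C. Supplements for Cost-sensitive Learning

*Proof of Theorem 6.1.* Let $m=\min_kw_k$, and let $k_0(x)$ be the first index attaining this minimum. Both risks are at least $\mathbb E[m(X)]$. Along the scores $h_k=n\,\mathbb I\{k=k_0\}$ both tend to $\mathbb E[m(X)]$ as $n\to\infty$, by dominated convergence. So both infima equal $\mathbb E[m(X)]$.

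For any $\boldsymbol h$, the largest softmax probability satisfies $q_t\ge1/K$. Therefore, at every $x$,
$$
\sum_kq_kw_k-m=\sum_kq_k(w_k-m)\ge q_t(w_t-m)\ge\frac{w_t-m}{K}.
$$
Taking expectations completes the proof. ∎
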